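# Quantum Replicator Dynamics in Zero-Sum Games: Centered Scores & a Short Proof of Recurrence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Piliouras and Sim proved that quantum replicator dynamics, the continuous-time form of Matrix Multiplicative Weights Update, are Poincaré recurrent in every two-player quantum zero-sum game with a fully mixed Nash equilibrium. Their proof and its later generalization both pass through a conservation law. In this paper, we prove the full theorem without one. We shift each player's cumulative payoff matrix so that it has mean zero in that player's equilibrium state. An upper bound on its eigenvalues then bounds the whole matrix, and the inequality defining an equilibrium supplies this upper bound. The conservation of quantum relative entropy follows afterwards, as a consequence of recurrence.

## 1 Introduction

Players who learn in a zero-sum game can approach equilibrium on average while their actual strategies never settle. For classical replicator dynamics, and more generally for continuous-time Follow-the-Regularized-Leader, an interior equilibrium forces almost every trajectory to keep returning close to its starting point [10, 11]. This behaviour is called *Poincaré recurrence*.

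In quantum games, strategies are density matrices and the natural learning rule is Matrix Multiplicative Weights Update (MMWU), whose time averages approximate equilibria of zero-sum games [6]. Jain, Piliouras and Sim [5] showed that its continuous-time form is recurrent whenever the game has a fully mixed equilibrium. They first prove that the total relative entropy from the equilibrium is conserved, by estimating the discrete algorithm with the Golden–Thompson inequality and letting the step size vanish. From this they bound the spectra of the states, and then the normalized cumulative payoff matrices. The theorems of Liouville and Poincaré give recurrence of these matrices, and a diffeomorphism carries it back to the states.

The closest later work is by Lotidis, Mertikopoulos and Bambos [9], who extend the theorem to a large class of regularizers. They work directly in continuous time and use convex duality to show that a Fenchel coupling is a constant of motion. In both proofs, the conservation law rests on the fact that players are indifferent among all their strategies at a full-rank equilibrium.

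**Contributions.** We give a shorter proof of the recurrence theorem of [5] (Section 3). The cumulative payoff matrices, or *scores*, matter only up to multiples of the identity. We use this freedom to make them orthogonal to the equilibrium states. The resulting matrices $A',B'$ satisfy

$$
\lambda\big(\|A'(t)\|+\|B'(t)\|\big)\;\le\;\log\big(\operatorname{Tr}e^{A'(t)}\operatorname{Tr}e^{B'(t)}\big)\;\le\;\log\big(\operatorname{Tr}e^{A'(0)}\operatorname{Tr}e^{B'(0)}\big)
$$

for $t\ge0$, where $\lambda$ is the smallest eigenvalue of the two equilibrium states. The left inequality is a statement about real numbers with weighted mean zero. The right one is the integrated Nash inequality.

We keep the Liouville–Poincaré framework of the earlier proofs, and this estimate replaces their whole route to bounded orbits. The proof needs no conservation law, indifference property, entropy inequality, convex duality or discretization. It also needs no spectral bound on the states and no diffeomorphism, because information passes only from scores to states. The conservation law of [5] is then a corollary, and the same argument covers zero-sum networks (Appendix C.4). Appendix A describes the origins of the ingredients.

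## 2 Preliminaries and Definitions

### 2.1 Quantum Theory

**Basic concepts.** Let $\mathrm{Herm}_n$ be the real vector space of $n\times n$ Hermitian matrices. It has dimension $n^2$ and inner product $\langle X,Y\rangle=\operatorname{Tr}(XY)$. We write $\|X\|$ for the largest absolute value of an eigenvalue of $X$, and $\mathbb 1$ for the identity. A *state* is a positive semi-definite matrix of trace one. The relative entropy of two full-rank states is $S(\tau\|\rho)=\langle\tau,\log\tau-\log\rho\rangle$. It appears only in Corollary 1.

**Additional notation.** For Hermitian $X$ of any size, put

$$
g(X)=\frac{e^X}{\operatorname{Tr}e^X},\qquad \ell(X)=\log\operatorname{Tr}e^X .
$$

Both maps are smooth. The matrix $g(X)$ is a full-rank state, and $g(X+c\mathbb 1)=g(X)$ for real $c$. We need one standard derivative, which requires no commutativity (Appendix B.1).

**Fact 1.** *Along any continuously differentiable curve of Hermitian matrices, $\frac{d}{dt}\ell(X)=\langle g(X),\dot X\rangle$.*

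### 2.2 Quantum Game Theory

In a two-player quantum zero-sum game, Alice chooses a state $\rho\in\mathrm{Herm}_n$ and Bob chooses a state $\sigma\in\mathrm{Herm}_m$. Bob then pays Alice

$$
u(\rho,\sigma)=\langle\rho,\Phi(\sigma)\rangle=\langle\Phi^\dagger(\rho),\sigma\rangle ,
$$

where $\Phi:\mathrm{Herm}_m\to\mathrm{Herm}_n$ is linear and $\Phi^\dagger$ is its adjoint. We allow any such $\Phi$, so every Hermitian payoff observable is covered.

A pair of states $(\rho^*,\sigma^*)$ is a *Nash equilibrium* if neither player gains by deviating alone:

$$
u(\rho,\sigma^*)\le u(\rho^*,\sigma^*)\le u(\rho^*,\sigma)\qquad\text{for all states }\rho,\sigma. \tag{1}
$$

It is *fully mixed* if both states have full rank.

Let $\mathcal P$ be the set of pairs of full-rank states. It is open in the affine space of pairs of trace-one Hermitian matrices, which has dimension $d=n^2+m^2-2$. "Almost every" refers to Lebesgue measure on this space.

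### 2.3 Dynamical Systems

**Liouville's theorem.** A smooth bounded vector field on $\mathbb R^d$ generates a smooth flow $(\phi^t)_{t\in\mathbb R}$. If the Jacobian of the field has trace zero everywhere, then each $\phi^t$ preserves volume.

**Null sets.** A smooth map between affine spaces of the same finite dimension is locally Lipschitz, so it sends null sets to null sets [13, Lemma 7.25].

**Poincaré recurrence.** A point $x$ is *recurrent* if $\phi^{t_k}(x)\to x$ along some sequence $t_k\to\infty$.

**Theorem 1 (Poincaré [12]).** *If a continuous flow on $\mathbb R^d$ preserves volume and every forward orbit is bounded, then almost every point is recurrent.*

Appendix B.2 includes a proof of this form of the classical theorem.

## 3 Replicator Dynamics in Quantum Zero-Sum Games

Under the *quantum replicator dynamics* of [5], each player accumulates payoffs in a score matrix and plays its normalized exponential:

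$$
\dot A=\Phi(\sigma),\qquad \dot B=-\Phi^\dagger(\rho),\qquad \rho=g(A),\qquad \sigma=g(B). \tag{2}
$$

The vector field is smooth and bounded, so solutions are unique and exist for all time. To start at $(\rho_0,\sigma_0)\in\mathcal P$, take $A(0)=\log\rho_0$ and $B(0)=\log\sigma_0$. Any other scores for these states differ by multiples of $\mathbb 1$ and produce the same trajectory of states.

### 3.1 Poincaré Recurrence in Quantum Zero-Sum Games

Our goal is the main theorem of [5].

**Theorem 2.** *Suppose that the game has a fully mixed Nash equilibrium $(\rho^*,\sigma^*)$. Then for almost every $(\rho_0,\sigma_0)\in\mathcal P$, there are times $t_k\to\infty$ along which the solution of (2) satisfies $(\rho(t_k),\sigma(t_k))\to(\rho_0,\sigma_0)$.*

The canonical transformation of [5] subtracts from each score its top-left entry, which is its mean in a fixed pure state. We take the mean in the equilibrium state instead.

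**Definition 1 (Centered scores).** Set

$$
A'=A-\langle\rho^*,A\rangle\mathbb 1,\qquad B'=B-\langle\sigma^*,B\rangle\mathbb 1 .
$$

The pair $(A',B')$ lies in the $d$-dimensional vector space $V=(\rho^*)^\perp\times(\sigma^*)^\perp$.

Centering leaves the states unchanged, so (2) gives

$$
\begin{aligned}
\dot A'&=\Phi(\sigma)-u(\rho^*,\sigma)\mathbb 1, &\qquad \sigma&=g(B'),\\
\dot B'&=-\Phi^\dagger(\rho)+u(\rho,\sigma^*)\mathbb 1, &\qquad \rho&=g(A').
\end{aligned}\tag{3}
$$

This is a smooth bounded vector field on $V$. Let $\phi^t$ be its flow. We check the two hypotheses of Theorem 1.

**Volume Conservation.** As in [5], each player's velocity depends only on the other player's score.

**Lemma 1.** *The flow $\phi^t$ preserves volume on $V$.*

**Bounded Orbits.** Let $\lambda\in(0,1]$ be the smallest of all eigenvalues of $\rho^*$ and $\sigma^*$. Define $H(A',B')=\ell(A')+\ell(B')$ on $V$.

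**Lemma 2.** *Every solution of (3) in $V$ satisfies, for all $t\ge0$,*

$$
\lambda\big(\|A'(t)\|+\|B'(t)\|\big)\le H\big(A'(t),B'(t)\big)\le H\big(A'(0),B'(0)\big).
$$

The first inequality holds because the eigenvalues of $A'$ are at most $\ell(A')$ and have mean zero under weights of size at least $\lambda$, and likewise for $B'$. The second holds because $\dot H=u(\rho,\sigma^*)-u(\rho^*,\sigma)$. The positivity of $\lambda$ is our only use of the assumption that the equilibrium has full rank.

*Proof of Theorem 2.* By Lemmas 1 and 2 and Theorem 1, the non-recurrent points of $V$ form a null set $N$. The map $G(A',B')=(g(A'),g(B'))$ from $V$ to $\mathcal P$ is smooth and both spaces have dimension $d$, so $G(N)$ is null.

Take $(\rho_0,\sigma_0)\in\mathcal P\setminus G(N)$, and let $x\in V$ be its pair of centered initial scores. Since $G(x)=(\rho_0,\sigma_0)$, we have $x\notin N$. Hence $\phi^{t_k}(x)\to x$ for some $t_k\to\infty$, and

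$$
(\rho(t_k),\sigma(t_k))=G(\phi^{t_k}(x))\longrightarrow G(x)=(\rho_0,\sigma_0).\qquad\blacksquare
$$

### 3.2 Conservation of Quantum Relative Entropy

A continuous function that never increases along orbits must be constant on each recurrent orbit. The conservation law with which [5] begins is therefore a consequence of the argument above.

**Corollary 1.** *Under the hypothesis of Theorem 2, $S(\rho^*\|\rho(t))+S(\sigma^*\|\sigma(t))$ is constant along every solution of (2).*

Appendix C contains the proofs of the two lemmas and the corollary.

## 4 Conclusion

Recurrence of quantum replicator dynamics follows from one estimate on scores centered at the equilibrium. The matrix analysis in that estimate consists of the spectral theorem and the cyclicity of the trace. The only game theory it uses is the definition of equilibrium.

The estimate also confines each orbit to an explicit ball. It would be interesting to know how typical return times depend on $\lambda$ and on the number of qubits.

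# Appendices

## A Additional Related Work

**Volume and Recurrence.** Volume preservation for two-population replicator dynamics goes back to Eshel and Akin [3], and Hofbauer [4] studied their Hamiltonian structure. The scheme of normalizing scores and then applying Liouville's and Poincaré's theorems comes from [10, 11]. Lemma 1 is the observation made there and in [5]. Cheung and Piliouras [2] explain classical recurrence through lossless feedback systems, again using a constant of motion.

**Energy Functions.** The function $H$ is not new. Up to an additive constant, it is the total relative entropy of [5] and the entropic Fenchel coupling of [9, 10], written in centered coordinates. The formula for its derivative corresponds to the entropic case of [9, Lemma 1]. Monotonicity of the coupling is used in [10] for games without an interior equilibrium.

Two classical observations are close to Definition 1. Bailey and Piliouras [1] use the sum of the conjugate regularizers as an energy, and remark that adding a suitable constant to the payoffs keeps the scores bounded. Lazarsfeld et al. [7] use orthogonality between score increments and an interior equilibrium to relate log-sum-exp to relative entropy. Both observations rely on indifference at equilibrium. Here orthogonality holds by definition, and it reduces the boundedness of matrix scores to the scalar inequality (4) below.

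## B Proofs from Section 2

Both results are standard and are proved for completeness.

### B.1 Proof of Fact 1

Cyclicity of the trace gives $\frac{d}{dt}\operatorname{Tr}X^k=k\operatorname{Tr}(X^{k-1}\dot X)$ for $k\ge1$. Divide by $k!$ and sum. The differentiated series converges locally uniformly in $t$, so $\frac{d}{dt}\operatorname{Tr}e^X=\operatorname{Tr}(e^X\dot X)$. Now divide by $\operatorname{Tr}e^X$. $\blacksquare$

### B.2 Proof of Theorem 1

For a compact set $C$ and an integer $k\ge0$, let $C_k=\{x:\phi^t(x)\in C\text{ for all }t\ge k\}$. Then $C_0$ is a compact subset of $C$. The set $C_k=\phi^{-k}(C_0)$ contains $C_0$ and has the same finite volume, so $C_k\setminus C$ is null.

If $x$ is not recurrent, some tail $\{\phi^t(x):t\ge k\}$ stays a positive distance from $x$. Being bounded, this tail lies in a finite union $C$ of closed dyadic cubes that misses $x$. Thus $x\in C_k\setminus C$, and there are only countably many such pairs $(C,k)$. $\blacksquare$

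## C Proofs and Additional Results from Section 3

### C.1 Proof of Lemma 1

In (3), $\dot A'$ depends only on $B'$, and $\dot B'$ only on $A'$. Both diagonal blocks of the Jacobian on $(\rho^*)^\perp\times(\sigma^*)^\perp$ therefore vanish, and Liouville's theorem applies. $\blacksquare$

### C.2 Proof of Lemma 2

Let $a_i$ be the eigenvalues of $A'$, and let $p_i$ be the diagonal entries of $\rho^*$ in a corresponding orthonormal eigenbasis of $A'$. Then $p_i\ge\lambda$, $\sum_ip_i=1$ and $\sum_ip_ia_i=\langle\rho^*,A'\rangle=0$. The number $L=\ell(A')=\log\sum_ie^{a_i}$ is at least every $a_i$. Hence, for each $j$,

$$
L=\sum_ip_i(L-a_i)\ \ge\ \lambda(L-a_j)\ \ge\ 0. \tag{4}
$$

Both $L$ and $L-a_j$ thus lie in $[0,L/\lambda]$, so their difference satisfies $|a_j|\le L/\lambda$. This says $\lambda\|A'\|\le\ell(A')$. Adding the same bound for $B'$ gives the first inequality.

For the second, Fact 1 and (3) give

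$$
\dot H=\big[u(\rho,\sigma)-u(\rho^*,\sigma)\big]+\big[u(\rho,\sigma^*)-u(\rho,\sigma)\big]=u(\rho,\sigma^*)-u(\rho^*,\sigma),
$$

which is at most zero by (1). $\blacksquare$

### C.3 Proof of Corollary 1

Since $\log\rho=A'-\ell(A')\mathbb 1$ and $\langle\rho^*,A'\rangle=0$, we have $S(\rho^*\|\rho)=\ell(A')+\langle\rho^*,\log\rho^*\rangle$. The same holds for Bob, so it suffices to show that $H$ is conserved.

Fix $t\ge0$. If $x\in V$ is recurrent, with return times $t_k\ge t$, then Lemma 2 gives

$$
H(x)\ge H(\phi^t(x))\ge H(\phi^{t_k}(x))\longrightarrow H(x).
$$

Thus $H\circ\phi^t=H$ almost everywhere on $V$, and by continuity everywhere. $\blacksquare$

### C.4 Zero-Sum Networks

An extension to networks is proposed as future work in [5]. Classical recurrence in this setting is proved in [10, 11], and quantum time-average convergence in [8].

Suppose that there are finitely many players, and that player $i$ receives $\sum_{j\ne i}\langle\rho_i,\Phi_{ij}(\rho_j)\rangle$, where the $\Phi_{ij}$ are linear maps between spaces of Hermitian matrices. The game is *zero-sum* if these payoffs add to zero at every profile of states. The dynamics are $\dot A_i=\sum_{j\ne i}\Phi_{ij}(\rho_j)$, with $\rho_i=g(A_i)$.

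**Proposition 1.** *If such a zero-sum game has a Nash equilibrium $\rho^*=(\rho_i^*)_i$ of full-rank states, then almost every profile of full-rank states is recurrent.*

*Proof.* Center each $A_i$ at $\rho_i^*$ and put $H=\sum_i\ell(A_i')$. Lemma 1 and inequality (4) apply player by player, so we need only check that $\dot H\le0$.

Let $b(\rho,\tau)=\sum_{i\ne j}\langle\rho_i,\Phi_{ij}(\tau_j)\rangle$. The zero-sum condition says that $b(\rho,\rho)=0$ at every profile. Applying it at $\rho$, at $\rho^*$ and at their midpoint gives $b(\rho^*,\rho)=-b(\rho,\rho^*)$. By Fact 1 and the sum of the players' Nash inequalities,

$$
\dot H=b(\rho,\rho)-b(\rho^*,\rho)=b(\rho,\rho^*)\le b(\rho^*,\rho^*)=0 .
$$

The proof of Theorem 2 now applies unchanged. $\blacksquare$
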